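# Bouncy Particle Samplers with inexact jump rates and their invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bouncy Particle Sampler when its bounce rate is replaced by another function of the directional derivative of the potential, for instance by its truncation at a level $M$. The target $\mathrm e^{-U}$ is smooth, strongly log-concave and well conditioned, in dimension $d$. First, the stationary position is shown to be within Wasserstein distance $O(\log^4 d)$ of a mixture of tempered targets $\mathrm e^{-U/T}$, whose temperatures nearly solve an explicit scalar equation. One temperature suffices when the solution is unique and non-degenerate. Second, we determine the order of the truncation bias. It passes from a power of $d$ to at most a power of $\log d$ at $M^2=I\log d$, where $I$ is the Fisher information of the target per coordinate. Finally, a recalibrated rate reaches the same accuracy with a bound $M$ independent of $d$. This is impossible below $M=\sqrt{2I}$, a value attained for Gaussian targets.

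## 1. Introduction

The Bouncy Particle Sampler (BPS) [7, 19] is a piecewise deterministic Markov process (PDMP) designed to sample from $\pi\propto \mathrm e^{-U}$ on $\mathbb R^d$. A particle at $x$ moves with unit velocity $y$, bounces off the level set of $U$ at rate $\langle y,\nabla U(x)\rangle_+$, and has its velocity refreshed at a constant rate. Exact simulation by thinning requires a bound on the bounce rate. To dispense with it, Durmus, Guillin and Monmarché [12, Section 10] truncate this rate at a level $M$. For large $M$, under growth conditions involving an auxiliary function $W$, they bound the bias of the invariant measure in $\mathrm e^W$-norm by
$$C\int(|\nabla U|-M)_+\,\mathrm e^{W-U}\,\mathrm dx .$$
The dependence of $C$ on $d$ is not tracked. Moreover, $|\nabla U|$ is of order $\sqrt d$ for a well-conditioned target. The integral is therefore a tail quantity only when $M$ is at least of order $\sqrt d$, whereas the typical bounce rate is of order one.

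The other analyses of inexact rates that we know of are also perturbative. Huggins and Zou [16] and Bertazzi, Bierkens and Dobson [4] bound the bias in terms of the error on the rates. Chen, Chewi, Lu and Zhang [9] cap the rate of a variant of the BPS, at a level which is unlikely to be reached in a finite run from a warm start. High-dimensional limits are known for the exact process, whose invariant measure is given in advance [5, 11].

We ask what the process samples when the error on the rate is *not* small. In high dimension, it samples the right potential at the wrong temperature. For example, for the standard Gaussian target, truncation at $M=1$ produces approximately $\mathcal N(0,2.24\,\mathrm{Id})$.

The mechanism is as follows. Between refreshments, bounces keep the particle in a thin layer around a level set of $U$, as observed in [1] for the exact process at low temperature. To leading order, the motion along the layer does not depend on the bounce rate. The rate only fixes the thickness of the layer, hence the energy gained at each refreshment.

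Section 2 defines the process and states the main theorem. In Section 3 the invariant measure is constructed, and the dependence between position and velocity is bounded in relative entropy. This bound is our substitute for an explicit density. Section 4 establishes an energy balance, which leads in Section 5 to dimension-free a priori estimates. The temperature is identified in Section 6. Section 7 applies the result to bounded rates. There, the truncation bias is shown to be of order $\sqrt d\,M^{-1}\mathrm e^{-M^2/(2I)}$ up to an additive $O(\log^4d)$, and to vanish for $M\ge C\sqrt{\log d}$. Two lemmas on Gibbs measures are proved in the appendix.

### Notation and conventions

Let $d\ge2$. We denote by $\sigma$ the uniform distribution on the unit sphere $\mathsf S\subset\mathbb R^d$, and set $\mathsf M=\mathbb R^d\times\mathsf S$. For $x\neq0$, $\mathrm R_x$ is the orthogonal reflection across $\nabla U(x)^\perp$, and $\mathrm R_0=\mathrm{Id}$. For $f:\mathsf M\to\mathbb R$, write
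$$\Pi f(x)=\int f(x,y)\,\sigma(\mathrm dy),\qquad f^\star(x,y)=f(x,\mathrm R_xy).$$
The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$ and the relative entropy is $\mathrm{KL}$. The distance $W_1(\nu,\nu')$ is the infimum of $\mathbb E|X-X'|$ over couplings of $\nu$ and $\nu'$. It equals the supremum of $\nu(F)-\nu'(F)$ over smooth $1$-Lipschitz functions $F$.

Unless otherwise stated, all constants, including $c,C>0$ and the threshold in "$d$ large", depend only on the parameters $\alpha,L,K,b,r$ introduced below.

## 2. The process and its effective temperature

**A1.** $U\in \mathrm C^3(\mathbb R^d)$, $U(0)=0$, $\nabla U(0)=0$, and there are $0<\alpha\le L$ and $K\ge0$ such that for all $x,x'$,
$$\alpha\,\mathrm{Id}\le\nabla^2U(x)\le L\,\mathrm{Id},\qquad \|\nabla^2U(x)-\nabla^2U(x')\|_{\rm HS}\le K|x-x'| .$$

The last condition is the one used in [10]. It holds with $K=0$ for Gaussian targets. It holds uniformly in $d$ for $U(x)=\sum_k\phi_k((Bx)_k)$ if the $\phi_k'''$ and the operator norm of $B$ are bounded, which covers product measures and lattice models.

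**A2.** $h:\mathbb R\to\mathbb R_+$ is measurable and vanishes on $(-\infty,0]$. For some $b\ge1$, $h(s)\le b(1+s)$ for $s>0$, and $h(s)\ge1/b$ for $s\ge b$.

Fix $r>0$ and take the refreshment rate $\lambda=r/\sqrt d$, which is the scaling of [11] written at unit speed. With $\xi(x,y)=\langle y,\nabla U(x)\rangle$, we consider the PDMP on $\mathsf M$ with generator
$$\mathcal Af=\langle y,\nabla_xf\rangle+h(\xi)(f^\star-f)+\lambda(\Pi f-f).\tag{1}$$
The exact BPS corresponds to $h(s)=s_+$. The process does not explode, since its speed is one and its rates are locally bounded. By Proposition 3 below, it has a unique invariant probability measure $\mu$. We denote its position marginal by $\rho$. Assumptions A1 and A2 are in force throughout.

For $T>0$, let $\pi_T$ be the probability measure proportional to $\mathrm e^{-U/T}$, and set
$$A(T)=\pi_T(\Delta U)/d\in[\alpha,L],\qquad I=A(1)=\pi(|\nabla U|^2)/d .$$
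Define
$$\Lambda(s)=\int_0^{|s|}h,\qquad \Theta(a)=\frac{\int_0^\infty s^2\mathrm e^{-\Lambda(s)/a}\,\mathrm ds}{a\int_0^\infty \mathrm e^{-\Lambda(s)/a}\,\mathrm ds},\qquad \Gamma(T)=T-\Theta(A(T)).$$
By A2,
$$(|s|-b)/b\le\Lambda(s)\le b(|s|+s^2/2).\tag{2}$$
Hence $c\le\Theta\le C$ and $|\Theta'|\le C$ on $[\alpha,L]$. In particular, $\Gamma$ has at least one zero.

**Theorem 1.** *There are constants $0<T_-<1<T_+$, with all zeros of $\Gamma$ in $[T_-,T_+]$, such that the following holds. For $d$ large, there is a probability measure $\nu$ on $[T_-,T_+]$ satisfying*
$$W_1\Big(\rho,\int\pi_T\,\nu(\mathrm dT)\Big)\le C\log^4d,\qquad \int|\Gamma|\,\mathrm d\nu\le \frac{C\log^4d}{\sqrt d}.$$

**Corollary 2.** *Let $d$ be large.*

*(a) Suppose that $\Gamma(T_*)=0$ and that $|\Gamma(T)|\ge\kappa|T-T_*|$ on $[T_-,T_+]$ for some $\kappa\in(0,1]$. Then $W_1(\rho,\pi_{T_*})\le C\kappa^{-1}\log^4d$.*

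*(b) In all cases, $W_1(\rho,\pi)\ge c\sqrt d\,|\Theta(I)-1|-C\log^4d$.*

For comparison, $1$-Lipschitz observables have fluctuations of order at most one under $\pi$, while Gibbs measures at two distinct fixed temperatures are at distance of order $\sqrt d$. For a Gaussian target, $A$ is constant and (a) applies to every $h$ with $T_*=\Theta(I)$.

**Example – truncated BPS.** For $h(s)=s_+\wedge M$, a direct integration gives $\Theta(a)=\theta(M/\sqrt a)$, where
$$\theta(z)=1+\frac{1+2z^{-2}}{1+z\,\mathrm e^{z^2/2}\int_0^z\mathrm e^{-s^2/2}\,\mathrm ds}.\tag{3}$$
The function $\theta$ decreases from $+\infty$ to $1$, so truncation always raises the temperature. For instance, $\theta(1)\approx2.24$ and $\theta(2)\approx1.08$.

## 3. The invariant measure and its entropy

We write $\dot f$ for a measurable function such that $f(x+ty,y)-f(x,y)=\int_0^t\dot f(x+sy,y)\,\mathrm ds$, and read the first term of (1) as $\dot f$. Trajectories stay in a deterministic compact set over bounded times, so Dynkin's formula holds whenever $f$ and $\dot f$ are locally bounded. Set
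$$a(x,y)=\dot\xi(x,y)=\langle y,\nabla^2U(x)y\rangle\in[\alpha,L].$$
Since $a\ge\alpha$, the variable $\xi$ spends no time in Lebesgue-null sets. The chain rule therefore applies to Lipschitz functions of $\xi$.

Let $(P_t)$ be the semigroup of (1), and $(P^0_t)$ that of the process without refreshment. Set $G=\int_0^\infty\lambda \mathrm e^{-\lambda t}P_t^0\,\mathrm dt$. Starting from $\rho_0=\pi$, define $\mu_n=(\rho_n\otimes\sigma)G$, and let $\rho_{n+1}$ be the position marginal of $\mu_n$.

**Proposition 3.** *There is a unique invariant probability measure $\mu$. If $f$ has polynomial growth, then $f$ is $\mu$-integrable and $\mu_n(f)\to\mu(f)$. If $\dot f$ also has polynomial growth, then $\mu(\mathcal Af)=0$.*

*Proof.* In this proof, constants may depend on $d$. We use a Lyapunov function in the spirit of [13]. Set $W=\sqrt{1+U}$ and $s=\dot W=\xi/(2W)$. Then $|s|\le C$ and $|\dot s|\le C/W$, and $\Pi s_+\ge c$ on $\{U\ge1\}$. Let $V_0=W+s/\lambda-\eta s_+$ with $\eta=1/\{\lambda(1+\lambda b)\}$. Since $s_+\le bh(\xi)s_++b/(2W)$,
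$$\begin{aligned}\mathcal AV_0&\le-(2/\lambda-\eta)h(\xi)s_++\eta\lambda(s_+-\Pi s_+)+C/W\\&\le-h(\xi)s_+/\lambda-\eta\lambda\,\Pi s_++C/W.\end{aligned}$$
For $V=\mathrm e^{\kappa V_0}$ with $\kappa\le1$, we have $\mathcal AV\le\kappa V\{\mathcal AV_0+C\kappa(1+h(\xi)s_+)\}$. Thus $\mathcal AV\le-cV+C$ for $\kappa$ small.

Apply Dynkin's formula to $\mathrm e^{-\lambda t}V$ for the process without refreshment. This gives $G\Pi V+cGV\le V+C$. Since $V$ and $\Pi V$ are comparable, the kernel $\mathcal K=\Pi G$ on $\mathbb R^d$ satisfies $\mathcal K\Pi V\le\gamma\Pi V+C$ for some $\gamma<1$. Paths without bounces show that $\mathcal K(x,\mathrm dx')$ dominates a multiple of Lebesgue measure for $x,x'$ in any given ball.

By Harris' theorem [15], this drift and minorization give a unique invariant law $\rho$ for $\mathcal K$, and $\rho_n=\rho_0\mathcal K^n\to\rho$ in $\Pi V$-norm. As $GV\le CV$, it follows that $\mu_n\to\mu:=(\rho\otimes\sigma)G$ in $V$-norm. The function $V$ grows faster than any polynomial.

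For any initial law $\nu$, decomposing at the last refreshment gives
$$\nu P_t=\mathrm e^{-\lambda t}\nu P_t^0+\int_0^t\lambda \mathrm e^{-\lambda v}\,\nu P_{t-v}\Pi P_v^0\,\mathrm dv .$$
If $\nu$ is invariant, letting $t\to\infty$ yields $\nu=\nu\Pi G$, hence $\nu=\mu$. Conversely, the constant family $\mu$ solves this integral equation, so $\mu P_t=\mu$ by Gronwall's lemma in total variation. The last assertion follows by integrating Dynkin's formula against $\mu$. ∎

The key quantity in what follows is
$$H=\mathrm{KL}(\mu\,|\,\rho\otimes\sigma).$$
We bound it through the entropy production, a strategy familiar from hydrodynamic limits [14].

**Proposition 4.** *Let $q=h(-\xi)-h(\xi)$. Then $\lambda H\le\mu(q)$. In particular, $H<\infty$.*

*Proof.* Let $\mathrm{vol}=\mathrm dx\otimes\sigma$, and let $(Z_t)$ be the process without refreshment. We first show that for measurable $f\ge0$,
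$$\int\mathbb E_z\Big[f(Z_t)\,\mathrm e^{-\int_0^tq(Z_s)\mathrm ds}\Big]\mathrm{vol}(\mathrm dz)=\mathrm{vol}(f).\tag{4}$$
Decompose the expectation according to the bounce times $t_1<\dots<t_n$. For fixed times, the map $Z_0\mapsto Z_t$ is a bijection preserving $\mathrm{vol}$. Including the exponential factor, the weight of the path is
$$\prod_i h(\xi_{t_i-})\,\mathrm e^{-\int_0^th(-\xi_s)\mathrm ds}=\prod_i h(-\xi_{t_i+})\,\mathrm e^{-\int_0^th(-\xi_s)\mathrm ds}.$$
If $Z_t=(x,y)$, this is the probability density that the process started from $(x,-y)$ bounces exactly at the times $t-t_i$. Changing variables from $Z_0$ to $Z_t$, integrating over the times and summing over $n$ gives (4).

For a law $\nu$ with finite second moment, let $\mathrm{Ent}(\nu)=\nu(\log\frac{\mathrm d\nu}{\mathrm{d\,vol}})$, with the value $+\infty$ if $\nu$ has no density. It is the supremum of $\nu(\phi)-\log\mathrm{vol}(\mathrm e^\phi)$ over measurable $\phi$ such that $\phi+|x|^2$ is bounded. Suppose $\mathrm{Ent}(\nu)<\infty$ and $Z_0\sim\nu$. Apply Jensen's inequality and (4) to
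$$\phi(Z_t)-\int_0^tq(Z_s)\,\mathrm ds-\log\frac{\mathrm d\nu}{\mathrm{d\,vol}}(Z_0).$$
We obtain
$$\nu P_t^0(\phi)-\log\mathrm{vol}(\mathrm e^\phi)\le\mathrm{Ent}(\nu)+\int_0^t\nu P_s^0(q)\,\mathrm ds .$$
Integrating against $\lambda\mathrm e^{-\lambda t}\mathrm dt$ and optimizing over $\phi$ gives $\mathrm{Ent}(\nu G)\le\mathrm{Ent}(\nu)+\nu G(q)/\lambda$. By the chain rule for entropy,
$$\mathrm{Ent}(\rho_{n+1}\otimes\sigma)+\mathrm{KL}(\mu_n|\rho_{n+1}\otimes\sigma)\le\mathrm{Ent}(\rho_n\otimes\sigma)+\mu_n(q)/\lambda .$$
The entropies $\mathrm{Ent}(\rho_n\otimes\sigma)$ are finite by induction, and bounded below because the second moments are bounded. Summing over $n$ gives $\liminf_n\mathrm{KL}(\mu_n|\rho_{n+1}\otimes\sigma)\le\mu(q)/\lambda$. We conclude by the joint lower semicontinuity of $\mathrm{KL}$. ∎

## 4. Energy balance

From now on $d$ is large. Set
$$\varepsilon=d^{-1/2},\qquad\delta=d^{-6},\qquad\ell=48Lb\log d,$$
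and consider the following functions of the position:
$$u=\frac Ud,\quad g=\Pi\xi^2=\frac{|\nabla U|^2}d,\quad\bar a=\Pi a=\frac{\Delta U}d,\quad\tau=\frac g{\bar a},\quad\tau_\ell=\frac{\Pi(\xi^2\wedge\ell^2)}{\bar a}.$$
The ratio $\tau$ is a pointwise version of the configurational temperature of [8].

By A1, $2\alpha u\le g\le2Lu$ and $|\nabla\bar a|\le K\varepsilon$. The even moments of $\xi$ under $\sigma$ are at most those of $\mathcal N(0,g)$. Hence $\Pi \mathrm e^{\kappa\xi}\le \mathrm e^{\kappa^2g/2}$, and the Paley–Zygmund inequality gives $\sigma(\xi^2\ge g/2)\ge1/12$. It follows that
$$\tau_\ell\ge c\,(g\wedge\ell^2),\qquad \sqrt g\le C\,\Pi|\xi|,\qquad \Pi(\xi^2-\ell^2)_+\le C_B\,\delta\ \text{ on }\{g\le B\}.\tag{5}$$

Remainders will be measured with the norm
$$[f]=\sup_{x}\ \sup_{p\ge1}\ p^{-1}\|f(x,\cdot)\|_{\mathrm L^p(\sigma)} .$$
Expanding the exponential shows that $\Pi\exp(|f|/(2\mathrm e[f]))\le2$. The entropy inequality, applied conditionally on $x$, then gives for any measurable $\chi:\mathbb R^d\to[0,1]$
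$$\mu(\chi|f|)\le C[f]\,\{\rho(\chi)+H\}.\tag{6}$$

The next lemma is an instance of second-order concentration on the sphere [6].

**Lemma 5.** *If $|v(x)|\le1$ and $\|B(x)\|_{\rm HS}\le1$ for all $x$, then*
$$[\langle v,y\rangle]\le C\varepsilon,\qquad[\langle y,By\rangle-\operatorname{tr}B/d]\le C\varepsilon^2 .$$
*Moreover, $[a-\bar a]\le C\varepsilon$ and $[a^\star-a]+[\dot a]\le C\varepsilon^2$.*

*Proof.* By [2], the logarithmic Sobolev inequality on the sphere implies
$$\|f-\sigma(f)\|_p\le C\sqrt{p/d}\,\|\nabla f\|_p$$
for $p\ge2$ and $f$ Lipschitz. This gives the first bound.

Suppose that the Hessian of $f$ has operator norm at most $C$ on the unit ball, and that $\sigma(|\nabla f|^2)\le C/d$. Applying the inequality to $|\nabla f|$ and then to $f$ gives $\|f-\sigma(f)\|_p\le Cp/d$. This covers $\langle y,By\rangle$. It covers $a-\bar a$ after rescaling, because $\|\nabla^2U\|_{\rm HS}\le L\sqrt d$. It also covers $a^\star-a$, because $\mathrm R_x\nabla^2U\,\mathrm R_x-\nabla^2U$ is traceless, of rank at most two and of norm at most $L$.

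Finally, $\dot a=\nabla^3U(x)[y,y,y]$ is odd in $y$, and its Hessian in $y$ has norm at most $6K$. With $B_k=\partial_k\nabla^2U(x)$,
$$\sigma(|\nabla_y\dot a|^2)=9\sum_k\frac{(\operatorname{tr}B_k)^2+2\|B_k\|_{\rm HS}^2}{d(d+2)}\le\frac{27K^2}d,$$
since $\sum_k(\operatorname{tr}B_k)^2=|\nabla\Delta U|^2\le K^2d$. ∎

The fast variable $\xi$ approximately follows the one-dimensional generator
$$\mathcal Gw(s,a)=a\,\partial_sw(s,a)+h(s)\{w(-s,a)-w(s,a)\}.$$
The functions $w(s,a)$ used below are Lipschitz and vanish for $|s|\ge\ell$. They have a continuous derivative in $a$, and are differentiable in $s$ outside a null set which does not depend on $a$. We identify $w$ with the function $w(\xi,a)$ on $\mathsf M$. Then
$$\mathcal Aw-\mathcal Gw-\lambda(\Pi w-w)=\dot a\,\partial_aw+h(\xi)\{w(-\xi,a^\star)-w(-\xi,a)\}.$$
Since $h\le C\ell$ on $[-\ell,\ell]$, Lemma 5 yields
$$[\mathcal Aw-\mathcal Gw-\lambda(\Pi w-w)]\le C\varepsilon^2\ell\,\|\partial_aw\|_\infty .\tag{7}$$

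We now correct the energy, following the perturbed test function method [18].

**Lemma 6.** *There is a function $w$, vanishing on $\{|\xi|\ge\ell\}$, such that $|w|\le C\ell^2$, $[h(\xi)(w^\star-w)^2]\le C\varepsilon$ and*
$$\mathcal A(U+w)=\xi\mathbf 1_{|\xi|>\ell}+\frac\lambda2\{\Theta(\bar a)-\tau_\ell\}+\mathcal E_1+\mathcal E_2,$$
*where $[\mathcal E_1]\le C\varepsilon^2\ell^3$ and $|\mathcal E_2|\le C\varepsilon\ell^2\mathbf 1_{|\xi|>\ell}$.*

*Proof.* Let $w_1(s,a)=(\ell^2-s^2)_+/(2a)$, so that $\mathcal AU+\mathcal Gw_1=\xi\mathbf 1_{|\xi|>\ell}$. Next set
$$v(a)=\frac{\int_0^\ell s^2\mathrm e^{-\Lambda(s)/a}\mathrm ds}{\int_0^\ell \mathrm e^{-\Lambda(s)/a}\mathrm ds},\qquad k(s,a)=\frac{v(a)-s^2}{2a}\mathbf 1_{|s|\le\ell}.$$
By (2), $|v|+|v'|\le C$ and $|v(a)/a-\Theta(a)|\le C\delta$. For $s\ge0$, define
$$\phi(s,a)=-\frac1a\int_s^\infty \mathrm e^{\{\Lambda(s)-\Lambda(t)\}/a}\,k(t,a)\,\mathrm dt .$$
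Then $a\,\partial_s\phi=h\phi+k$, and $\phi(0,a)=0$ by the choice of $v$. Hence
$$w_2(s,a)=\frac1a\int_{|s|}^\infty k(t,a)\,\mathrm dt+2\phi(s_+,a)$$
is Lipschitz and vanishes for $|s|\ge\ell$. Treating $s<0$ and $s>0$ separately gives $\mathcal Gw_2=k$. Since $\Lambda$ is nondecreasing on $\mathbb R_+$ and $\Lambda(\ell)\le C\ell^2$, we have $|w_2|\le C\ell^3$ and $|\partial_aw_2|\le C\ell^5$.

Take $w=w_1+\lambda w_2$. As $w_1$ is even in $s$,
$$h(\xi)(w^\star-w)^2\le C\ell^5|a^\star-a|+C\varepsilon^2\ell^7,$$
and the stated bounds on $w$ follow. By (7), up to a remainder of norm $[\,\cdot\,]$ at most $C\varepsilon^2\ell^3$, the function $\mathcal A(U+w)$ equals $\xi\mathbf 1_{|\xi|>\ell}+\lambda(\Pi w_1-w_1+k)$. Moreover,
$$\Pi w_1-w_1+k=\Pi\Big(\frac{\ell^2-\xi^2\wedge\ell^2}{2a}\Big)-\frac{\ell^2-v(a)}{2a}+\frac{\ell^2-v(a)}{2a}\mathbf 1_{|\xi|>\ell}.$$
The last term, multiplied by $\lambda$, is $\mathcal E_2$. Replacing $a$ by $\bar a$ in the first two terms turns them into $\{v(\bar a)/\bar a-\tau_\ell\}/2$. By Lemma 5, the error made has norm at most $C\varepsilon\ell^2$ before multiplication by $\lambda$. ∎

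Set $N=\mu(|\xi|\mathbf 1_{|\xi|>\ell})$.

**Proposition 7.** *Let $\bar\omega:\mathbb R\to(0,1]$ have a $\sqrt d$-Lipschitz logarithm. Let $\omega$ be Lipschitz, with $|\omega|\le\bar\omega$ and $|\omega'|\le\sqrt d\,\bar\omega$. Then*
$$\Big|\mu\Big(\omega(u)\Big\{\xi\mathbf 1_{|\xi|>\ell}+\frac\lambda2(\Theta(\bar a)-\tau_\ell)\Big\}\Big)\Big|\le C\varepsilon^2\ell^4\{\rho(\bar\omega(u))+H\}+C\varepsilon\ell N .$$

*Proof.* Let $\Omega'=\omega$, $\tilde u=u+w/d$ and $f=d\,\Omega(\tilde u)$. Within distance $C\ell^2/d$ of $u$, we have $\bar\omega\le C\bar\omega(u)$. Taylor's formula, applied to the two jump terms, gives $\mathcal Af=\omega(\tilde u)\mathcal A(U+w)+\mathcal E_3$, with
$$|\mathcal E_3|\le C\varepsilon\,\bar\omega(u)\{h(\xi)(w^\star-w)^2+\lambda\ell^4\}.$$
In addition,
$$|\omega(\tilde u)-\omega(u)|\le C\varepsilon\ell^2\bar\omega(u)\mathbf 1_{|\xi|\le\ell},\qquad|\Theta(\bar a)-\tau_\ell|\le C\ell^2 .$$
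Insert Lemma 6 in the identity $\mu(\mathcal Af)=0$. The terms coming from $\mathcal E_1$ and $\mathcal E_3$ are bounded by (6), and $\mu(|\mathcal E_2|)\le C\varepsilon\ell N$. ∎

## 5. A priori estimates

Proposition 7 controls the tails of $\mu$ in terms of $H$, and Proposition 4 controls $H$ in terms of the tails. In this section the two bounds are combined.

**Proposition 8.** *There are constants $0<u_0<u_1$ such that, with $\Phi=1+\tau_\ell+\sqrt g$:*

*(a) $N+\lambda\rho(\Phi\mathbf 1_{u\ge u_1})\le C(\delta+\varepsilon^2\ell^4H)$;*

*(b) $H\le C$;*

*(c) $|\rho(\omega(u)\{\Theta(\bar a)-\tau_\ell\})|\le C\varepsilon\ell^4$ for every $\sqrt d$-Lipschitz $\omega$ with $|\omega|\le1$;*

*(d) $\rho(\Phi\mathbf 1_{u\notin[u_0,u_1]})\le C\varepsilon\ell^4$.*

The proof uses the following bound on the upper tail of $\xi$.

**Lemma 9.** *Let $\kappa>0$ and $1/\kappa\le s_0\le t$, and assume $h\ge4L\kappa$ on $[s_0,\infty)$. Define $\zeta(s)=\mathrm e^{\kappa(s-t)}$ for $s\le t$, and $\zeta(s)=1+\kappa(s-t)$ for $s\ge t$. Then*
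$$\mu(\zeta(\xi))\le2\mathrm e^{\kappa(s_0-t)}+\frac\lambda{L\kappa}\rho(\Pi\zeta(\xi)),\qquad\Pi\zeta(\xi)\le \mathrm e^{-\kappa t+\kappa^2g/2}.$$

*Proof.* We have $0\le\zeta'\le\kappa\zeta$, and $\zeta(-s)\le\zeta(s)/2$ for $s\ge s_0$. Therefore
$$\mathcal A\zeta(\xi)\le-L\kappa\zeta(\xi)+2L\kappa\zeta(s_0)+\lambda\Pi\zeta(\xi).$$
Integrating against $\mu$ gives the first bound. The second follows from $\zeta(s)\le \mathrm e^{\kappa(s-t)}$. ∎

*Proof of Proposition 8.* (a) By (5), we may fix $u_1$ such that $\tau_\ell\ge1\vee2\sup_{[\alpha,L]}\Theta$ on $\{u\ge u_1/2\}$. Let $\omega_1(u)=1\wedge \mathrm e^{\sqrt d(u-u_1)}$, which is at most $C\delta$ for $u\le u_1/2$. Set
$$J=\lambda\rho(\omega_1(u)\tau_\ell),\qquad N_+=\mu(\xi\mathbf 1_{\xi>\ell}),\qquad N_1=\mu(|\xi|\mathbf 1_{\xi<-\ell}\mathbf 1_{u\ge u_1}),$$
and $\eta=\delta+\varepsilon^2\ell^4H+(N+J)/\ell$. All these quantities are finite. We show that $N+J\le C\eta$.

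First, the function $(|\xi|-\ell)_+$ is unchanged by bounces. Testing stationarity on it gives
$$\lambda\rho(\Pi(|\xi|-\ell)_+)\le(\lambda+L/\ell)N\le CN/\ell.\tag{8}$$

Second, apply Lemma 9 with $\kappa=1/(4Lb)$, $s_0=b\vee\kappa^{-1}$ and $t=\ell/2$, so that $\mathrm e^{-\kappa t}=\delta$. On $\{u\le u_1\}$ we have $\Pi\zeta(\xi)\le C\delta$. On $\{u\ge u_1\}$ we use
$$\zeta(s)\le C\{(1+s^2\wedge\ell^2)/\ell+(|s|-\ell)_+\},$$
which is checked separately for $s\le\ell/4$, for $\ell/4\le s\le\ell$ and for $s\ge\ell$. Together with (8), this gives $N_+\le C\mu(\zeta(\xi))\le C\eta$.

Third, apply Proposition 7 with $\omega=\bar\omega=\omega_1$. By the choice of $u_1$,
$$\lambda\rho(\omega_1(u))\le J+C\delta,\qquad\lambda\rho(\omega_1(u)\{\tau_\ell-\Theta(\bar a)\})\ge J/2-C\delta .$$
Since $\varepsilon\ell^4\le1/\ell$, we obtain $N_1+J/4\le N_++C\eta\le C\eta$.

Fourth, fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,u_1]$ and to $0$ on $[2u_1,\infty)$. For $f=\chi(u)(\xi^2-\ell^2)_+/2$,
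$$\mathcal Af=\chi(u)\,a\,\xi\mathbf 1_{|\xi|>\ell}+\chi'(u)\,\xi\,\frac{(\xi^2-\ell^2)_+}{2d}+\lambda(\Pi f-f).$$
On $\{u\le2u_1\}$ we have $\xi^2/d\le g\le C$. So the second term has $\mu$-integral at most $C(N_++N_1)$, and $\Pi f\le C\delta$ by (5). Hence
$$\mu(|\xi|\mathbf 1_{\xi<-\ell}\mathbf 1_{u\le u_1})\le C(N_++N_1+\delta)\le C\eta .$$

Altogether $N+J\le C\eta$. For $d$ large, the term $(N+J)/\ell$ can be absorbed, so
$$N+J\le C(\delta+\varepsilon^2\ell^4H).\tag{9}$$
By (5), $\Phi\le C\{\tau_\ell+\Pi(|\xi|-\ell)_+\}$ on $\{u\ge u_1\}$. Thus (a) follows from (8) and (9).

(b) Let $w_0(s,a)=\{\Lambda(\ell)-\Lambda(|s|\wedge\ell)\}/a$. Then $\mathcal Gw_0=q\mathbf 1_{|\xi|\le\ell}$, and (2) gives
$$w_0-\Pi w_0\le C\ell^2|a^{-1}-\Pi(a^{-1})|+C(1+\tau_\ell).$$
We also have $\lambda\rho(\tau_\ell)\le C\lambda+J$ and $\mu(q\mathbf 1_{|\xi|>\ell})\le CN$. Combine Proposition 4 with $\mu(\mathcal Aw_0)=0$, and use (6), (7), (9) and Lemma 5:
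$$\lambda H\le\mu(q)\le C\{\lambda+J+N+\varepsilon^2\ell^3(1+H)\}\le C\lambda(1+\varepsilon\ell^4H).$$
Since $H$ is finite and $\varepsilon\ell^4\to0$, we get $H\le C$.

(c) This follows from (a), (b) and Proposition 7 with $\bar\omega=1$.

(d) Choose $u_0<u_1$ such that $\tau\le\frac12\inf_{[\alpha,L]}\Theta$ on $\{u\le2u_0\}$. Apply (c) to $\omega(u)=1\wedge(2-u/u_0)_+$. As $\tau_\ell\le\tau$, this yields $\rho(u\le u_0)\le C\varepsilon\ell^4$. The region $\{u\ge u_1\}$ is covered by (a) and (b). ∎

## 6. Identification of the temperature

Test functions which are linear in $y$ and tangent to the level sets of $U$ are unchanged by bounces. They give an integration by parts formula for $\rho$ in which $h$ does not appear.

**Lemma 10.** *Let $B\ge1$, and let $\psi$ be a $\mathrm C^1$ vector field supported in $\{1/B\le\tau\le B\}$, with $|\psi|+\|\nabla\psi\|_{\rm HS}\le B$. Then*
$$|\rho(\operatorname{div}\psi-\tau^{-1}\langle\psi,\nabla U\rangle)|\le C_B .$$

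*Proof.* Set $k=\langle\psi,\nabla U\rangle/|\nabla U|^2$ and $\tilde\psi=\psi-k\nabla U$. On the support of $\psi$, $|\nabla U|$ is comparable to $\sqrt d$. Hence $|k|+|\nabla k|\le C_B\varepsilon$ and $|\tilde\psi|+\|\nabla\tilde\psi\|_{\rm HS}\le C_B$. Since $\tilde\psi$ is orthogonal to $\nabla U$,
$$\mathcal A\langle\tilde\psi,y\rangle=\langle y,\nabla\tilde\psi\,y\rangle-\lambda\langle\tilde\psi,y\rangle .$$
Lemma 5, (6) and the bound $H\le C$ give $|\rho(\operatorname{div}\tilde\psi)|/d\le C_B\varepsilon^2$. Finally,
$$\operatorname{div}\tilde\psi=\operatorname{div}\psi-\tau^{-1}\langle\psi,\nabla U\rangle-\langle\nabla k,\nabla U\rangle,$$
and the last term is bounded by $C_B$. ∎

*Proof of Theorem 1.* Choose $T_\pm$ such that $[2T_-,T_+/2]$ contains $1$, the set $\Theta([\alpha,L])$, and all values of $\tau$ on $\{u_0\le u\le u_1\}$.

*Step 1: $\rho$ is close to a mixture of Gibbs measures.* Fix a smooth $\chi\ge0$ supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For the indices $j$ such that $T_j:=j\varepsilon\in[T_-,T_+]$, set $\chi_j=\chi(\tau/\varepsilon-j)$. Let $\chi_\circ=1-\sum_j\chi_j$, so that $0\le\chi_\circ\le\mathbf 1_{u\notin[u_0,u_1]}$. Write $\chi_j\rho=p_j\rho^j$ and $\chi_\circ\rho=p_\circ\rho^\circ$, where $\rho^j$ and $\rho^\circ$ are probability measures.

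Let $F_j$ be arbitrary smooth $1$-Lipschitz functions. Lemma 15 provides vector fields $\psi_j$ with $|\psi_j|+\|\nabla\psi_j\|_{\rm HS}\le C$ and
$$\operatorname{div}\psi_j-T_j^{-1}\langle\psi_j,\nabla U\rangle=F_j-\pi_{T_j}(F_j).$$
On the support of $\chi_j$ we have $|\nabla\tau|\le C\varepsilon$ and $|\tau-T_j|\le\varepsilon$. Hence $|\nabla\chi_j|\le C$ and $|\tau^{-1}-T_j^{-1}||\nabla U|\le C$ there. At most two of the $\chi_j$ are nonzero at any point. Thus $\psi=\sum_j\chi_j\psi_j$ satisfies the assumptions of Lemma 10, and
$$\Big|\operatorname{div}\psi-\tau^{-1}\langle\psi,\nabla U\rangle-\sum_j\chi_j\{F_j-\pi_{T_j}(F_j)\}\Big|\le C .$$
Integrating against $\rho$ and optimizing over each $F_j$ gives $\sum_jp_jW_1(\rho^j,\pi_{T_j})\le C$. Since $|x|\le\sqrt{dg}/\alpha$ and $\pi(|x|)\le C\sqrt d$, Proposition 8(d) gives $p_\circ W_1(\rho^\circ,\pi)\le C\ell^4$.

Draw an index according to the weights $(p_j)_j$ and $p_\circ$. Set $\mathsf T=T_j$ if the index is $j$, and $\mathsf T=1$ if it is $\circ$. Given the index, let $(X,X')$ be an optimal coupling of the corresponding component of $\rho$ with $\pi_{\mathsf T}$. Then $X\sim\rho$ and $\mathbb E|X-X'|\le C\ell^4$. This proves the first estimate, with $\nu$ the law of $\mathsf T$.

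*Step 2: the temperature nearly solves $\Gamma=0$.* Let $E(T)=\pi_T(u)$, and let $t:\mathbb R\to[T_-,T_+]$ be the inverse of $E$ on $[T_-,T_+]$, extended by constants. By Lemma 14, $t(u)$ is a $C$-Lipschitz function of $u$, and also of $\sqrt u$. The functions $\sqrt u$ and $\bar a$ are $C\varepsilon$-Lipschitz on $\mathbb R^d$. Hence Step 1 and Lemma 14 give
$$\mathbb E|t(u(X))-\mathsf T|+\mathbb E|\bar a(X)-A(\mathsf T)|\le C\varepsilon\ell^4 .$$
If the index is not $\circ$, then $|\tau_\ell(X)-\mathsf T|\le\varepsilon+C\delta$ by (5). With Proposition 8(d), this gives $\mathbb E|\tau_\ell(X)-\mathsf T|\le C\varepsilon\ell^4$. As $\Theta$ and $\Gamma$ are $C$-Lipschitz,
$$\rho\big(|\tau_\ell-\Theta(\bar a)-\Gamma(t(u))|\big)\le C\varepsilon\ell^4 .\tag{10}$$
Let $C_1$ be a Lipschitz constant of $\Gamma\circ t$, and let $\omega$ be $(\Gamma\circ t)/(C_1\varepsilon)$ clipped to $[-1,1]$. Then $\omega$ is $\sqrt d$-Lipschitz, and $|\Gamma\circ t|\le\omega\cdot(\Gamma\circ t)+C_1\varepsilon$. Proposition 8(c) and (10) yield $\rho(|\Gamma(t(u))|)\le C\varepsilon\ell^4$. Therefore $\mathbb E|\Gamma(\mathsf T)|\le C\varepsilon\ell^4$. ∎

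*Proof of Corollary 2.* (a) By Lemma 14, $W_1(\pi_T,\pi_{T_*})\le C\kappa^{-1}\sqrt d\,|\Gamma(T)|$. Integrate this against $\nu$ and use Theorem 1.

(b) The function $F=\sqrt d\,|\sqrt u-\sqrt{E(1)}|$ is $C$-Lipschitz. By Lemma 14, $\pi(F)\le C$ and
$$\pi_T(F)\ge c\sqrt d\,|T-1|-C\ge c\sqrt d\,\{|\Gamma(1)|-|\Gamma(T)|\}-C .$$
Integrate against $\nu$, and note that $\Gamma(1)=1-\Theta(I)$. ∎

## 7. Truncated and recalibrated rates

We return to the process of [12, Section 10]. For $M\ge1$, the rate $s_+\wedge M$ satisfies A2 with $b=1$, so the constants below do not depend on $M$.

**Theorem 11.** *Let $h(s)=s_+\wedge M$. There is a constant $M_0\ge1$ such that, for $d$ large and $M\ge M_0$, the following hold.*

*(a) The equation $T=\theta(M/\sqrt{A(T)})$ has a unique solution $T_M$, and $W_1(\rho,\pi_{T_M})\le C\log^4d$.*

*(b) The bias satisfies*
$$c\,\frac{\sqrt d}M\,\mathrm e^{-M^2/(2I)}-C\log^4d\ \le\ W_1(\rho,\pi)\ \le\ C\,\frac{\sqrt d}M\,\mathrm e^{-M^2/(2I)}+C\log^4d .$$

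*(c) If $M\ge M_0\sqrt{\log d}$, then $W_1(\rho,\pi)\le C/d$.*

Take $M^2=\gamma I\log d$ with $\gamma>0$ fixed, and let $d\to\infty$. The bias is of exact order $d^{(1-\gamma)/2}/\sqrt{\log d}$ if $\gamma<1$, and is $O(\log^4d)$ if $\gamma\ge1$. The truncation level needed for a vanishing bias is thus of order $\sqrt{\log d}$. We do not prove that the bias vanishes for every $\gamma>1$.

*Proof.* By (3), $z\theta'(z)\to0$ as $z\to\infty$. Since $|A'|\le C$, we have $1/2\le\Gamma'\le3/2$ on $[T_-,T_+]$ for $M_0$ large. Corollary 2(a) gives (a). Moreover, $T_M-1$ is comparable to $-\Gamma(1)=\theta(M/\sqrt I)-1$, hence to $M^{-1}\mathrm e^{-M^2/(2I)}$. So (b) follows from (a), Lemma 14 and Corollary 2(b).

For (c), we have $q\le-\xi+(\xi-M)_+$ and $\mu(\xi)=\mu(\mathcal AU)=0$. Proposition 4 then gives $\lambda H\le\mu((\xi-M)_+)$.

Set $c_1=1/(8L\vee2Lu_1)$, and define $t$ by $c_1t^2=12\log d$. We may assume that $M\ge t$. Apply Lemma 9 with $\kappa=c_1t\ge1$ and $s_0=t/2$, so that $\mathrm e^{\kappa(s_0-t)}=\delta$. We have $\Pi\zeta(\xi)\le\delta$ on $\{u\le u_1\}$, and $\Pi\zeta(\xi)\le1+\kappa\sqrt g$ everywhere. By Proposition 8(a),
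$$\lambda H\le\mu((\xi-M)_+)\le\mu(\zeta(\xi))\le C(\delta+\varepsilon^2\ell^4H).$$
Therefore $H\le C\delta/\varepsilon$, and $\mu((\xi-M)_+)+N\le C\delta$.

Let $F$ be smooth and $1$-Lipschitz, and let $\psi$ be given by Lemma 15 with $T=1$. Set
$$f=\langle y,\nabla\psi\,y\rangle-2\xi_+^2\,\frac{\langle\psi,\nabla U\rangle}{|\nabla U|^2}-\lambda\langle\psi,y\rangle ,$$
the middle term being $0$ at $x=0$. Then $\Pi f=\{F-\pi(F)\}/d$. Since $|\mathcal A\langle\psi,y\rangle-f|\le C(\xi-M)_+$, we have $|\mu(f)|\le C\delta$. Since $|f|\le C\ell+C(|\xi|-\ell)_+$, Pinsker's inequality and (8) give
$$|\mu(f)-\rho(\Pi f)|\le C(\ell\sqrt H+N/\lambda)\le C\ell\,d^{-11/4}.$$
Hence $|\rho(F)-\pi(F)|\le C/d$. ∎

To leading order, the bias is a change in a single parameter. It can therefore be cancelled by changing the slope of the rate, provided the bound on the rate is not too small.

**Theorem 12.** *Let $d$ be large.*

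*(a) If $h\le M$, then $W_1(\rho,\pi)\ge c\sqrt d\,(2I/M^2-1)-C\log^4d$.*

*(b) There is $z_0$, depending only on $\alpha,L,K,r$, such that for $z\ge z_0$ the rate*
$$h(s)=\min\big\{\theta(z)s_+,\ z\sqrt{\theta(z)I}\big\}$$
*satisfies $W_1(\rho,\pi)\le C\log^4d$.*

*(c) If $\pi$ is Gaussian, the same bound holds for $h(s)=\sqrt{2I}\,\mathbf 1_{s>0}$.*

*Proof.* (a) The ratio of $\mathrm e^{-\Lambda(s)/a}$ to $\mathrm e^{-Ms/a}$ is nondecreasing on $\mathbb R_+$. So the second moment in the definition of $\Theta(a)$ is at least that of the exponential law, namely $2a^2/M^2$. Hence $\Theta(I)\ge2I/M^2$, and Corollary 2(b) applies.

(b) For $z\ge1$, A2 holds with $b=3\vee\alpha^{-1/2}$. A change of variables gives $\Theta(a)=\theta(z\sqrt{I/a})/\theta(z)$, so $\Gamma(1)=0$. As in the previous proof, $\Gamma'\ge1/2$ on $[T_-,T_+]$ for $z$ large, and Corollary 2(a) applies.

(c) Here $A\equiv I$ and $\Theta(I)=1$, so $\Gamma(T)=T-1$. ∎

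**Remark 13.** The function $\Gamma$ may have several zeros, even for the truncated BPS with a product target. Take $U(x)=\sum_i\phi(x_i)$ with $\phi(s)=s^2/2+n(|s|-s_0)_+^2/2$. As $n\to\infty$, $A(T)/\sqrt n$ converges to a numerical multiple of
$$\sqrt T\,\mathrm e^{-s_0^2/(2T)}\Big/\int_0^{s_0}\mathrm e^{-s^2/(2T)}\,\mathrm ds .$$
So $A(3)/A(2)$ can be made arbitrarily large, and this persists after a slight smoothing of $\phi$. We can then choose $M$ with $\theta(M/\sqrt{A(2)})<2$ and $\theta(M/\sqrt{A(3)})>3$. The function $\Gamma$ changes sign in each of $(1,2)$, $(2,3)$ and $(3,\infty)$. Theorem 1 does not determine how $\nu$ is shared among such zeros.

## Appendix A. On Gibbs measures and their Poisson equation

**Lemma 14.** *Let $E(T)=\pi_T(u)$. For $T,T'\in[T_-,T_+]$,*
$$c\le E(T)\le C,\qquad c\le E'(T)\le C,\qquad|A'(T)|\le C,\qquad W_1(\pi_T,\pi_{T'})\le C\sqrt d\,|T-T'|,$$
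*and $\pi_T\big(|\sqrt u-\sqrt{E(T)}|+|\bar a-A(T)|\big)\le C\varepsilon$.*

*Proof.* We use the Poincaré inequality $\mathrm{Var}_{\pi_T}(f)\le(T/\alpha)\pi_T(|\nabla f|^2)$ [3], and the identity $\partial_T\pi_T(f)=T^{-2}\mathrm{Cov}_{\pi_T}(f,U)$.

Integration by parts gives $\pi_T(g)=TA(T)$. This yields the bounds on $E$, as well as $\mathrm{Var}_{\pi_T}(U)\le Cd$ and hence $E'\le C$. It also gives $|\partial_T\pi_T(f)|\le C\sqrt d\,\mathrm{Lip}(f)$, which proves the bounds on $A'$ and $W_1$.

Another integration by parts gives $\mathrm{Cov}_{\pi_T}(U,\langle x,\nabla U\rangle)=T^2d$, while $\mathrm{Var}_{\pi_T}\langle x,\nabla U\rangle\le Cd$. By the Cauchy–Schwarz inequality, $\mathrm{Var}_{\pi_T}(U)\ge cd$, that is, $E'\ge c$.

The last claim follows from the Poincaré inequality for $\sqrt u$ and $\bar a$, since $0\le\sqrt{E(T)}-\pi_T(\sqrt u)\le\mathrm{Var}_{\pi_T}(\sqrt u)^{1/2}$. ∎

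The next lemma is a Stein factor estimate of the kind studied in [17]. We need it in Hilbert–Schmidt norm and include a proof.

**Lemma 15.** *Let $T\in[T_-,T_+]$ and let $F$ be smooth and $1$-Lipschitz. There is a $\mathrm C^1$ vector field $\psi$ such that $|\psi|+\|\nabla\psi\|_{\rm HS}\le C$ and*
$$\operatorname{div}\psi-T^{-1}\langle\psi,\nabla U\rangle=F-\pi_T(F).$$

*Proof.* Replacing $U$ by $U/T$, we may assume $T=1$. Let $(S_t)$ be the semigroup of $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$. By synchronous coupling, $S_tF$ is $\mathrm e^{-\alpha t}$-Lipschitz. So $\phi=-\int_0^\infty\{S_tF-\pi(F)\}\,\mathrm dt$ is $1/\alpha$-Lipschitz and solves $\mathcal L\phi=F-\pi(F)$. It is $\mathrm C^3$ by elliptic regularity.

Set $\psi=\nabla\phi$. Differentiating the equation gives, componentwise,
$$\psi-\mathcal L\psi=v:=\psi-\nabla F-\nabla^2U\,\psi,\qquad|v|\le C .$$
By Itô's formula, $\psi=\int_0^\infty \mathrm e^{-t}S_tv\,\mathrm dt$. Since $U$ is convex, the reverse Poincaré inequality [3, Theorem 4.7.2] gives $2t|\nabla S_tf|^2\le S_t(f^2)$ for bounded $f$. Summing over the components of $v$, we get $\|\nabla S_tv\|_{\rm HS}\le Ct^{-1/2}$, which is integrable against $\mathrm e^{-t}\mathrm dt$. ∎
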